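# Global Convergence of Genetic Algorithms: the Optimal Time for a Given Population Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a population of $\mu$ individuals can be guaranteed to find an optimum. We consider black-box genetic algorithms whose children are neighbours of their parents and which store at most $\mu\log_2 n$ bits besides the population. The worst case is taken over search spaces of $n$ individuals with a possibly non-symmetric neighbourhood structure of diameter at most $d$. Let $\varepsilon>0$ be fixed, let $n$ and $d$ be large, and let $\mu d\le n^{1-\varepsilon}$. For $\mu\le\log_2 d$ the optimal expected number of generations is $n^{\Theta(\mu d^{1/\mu})}$. If the algorithm mutates uniformly and sees only objective values and equality of individuals, then for fixed $\mu$ it is $n^{\Theta(d^{1/\lceil\mu/2\rceil})}$, and a homogeneous algorithm without extra memory attains this. In both laws, keeping the best solution costs exactly one individual.

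## INTRODUCTION

Eiben, Aarts & Van Hee (1991) described genetic algorithms (GAs) and simulated annealing (SA) by one abstract genetic algorithm (AGA), in which SA is the case of a single individual. They asked how the components must be chosen so that an optimum is found. Their main condition on the problem is that the neighbourhood structure be *connective*; it need not be symmetric. Their answer gives no time bound and does not distinguish one individual from many. Our aim is to find what a population is worth in this same generality, when choice, production and selection are designed as well as possible.

Population size has been studied for particular algorithms, see Cerf (1998) and Witt (2008), and black-box algorithms with bounded populations were introduced by Droste, Jansen & Wegener (2006). The closest results, however, concern reachability in directed graphs by the jumping automata of Cook & Rackoff (1980), whose pebbles play the part of individuals. Gopalan, Lipton & Mehta (2003), building on Savitch (1970), search with $\mu$ pebbles and walks of length $n^{1/\mu}$. For fixed $\mu$, the lower bounds of Berman & Simon (1983) and Poon (1993) give time $\exp(n^{c/\mu})$ for some $c>0$. Edmonds, Poon & Achlioptas (1999) proved that time $n^{\Omega(\log n)}$ is needed even with space $n^{1-\varepsilon}$. Rossman (2024) proved a tradeoff of the same shape as our first law for monotone formulas of bounded depth.

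Our first main result is a lower bound showing that recursive search is optimal up to a constant factor in the exponent, for all $\mu$ with $\mu d\le n^{1-\varepsilon}$. For fixed $\mu$ and unrestricted diameter it gives the optimal time as $\exp(n^{1/\mu+o(1)})$. Our second main result concerns algorithms that, like SA, ignore the representation of the individuals. For these the answer is $\exp(n^{1/\lceil\mu/2\rceil+o(1)})$, so further individuals help only in pairs.

These are worst-case statements about local search, which cannot enumerate the search space. They depend on irreversible moves: for symmetric neighbourhoods a single random walk needs only $O(n^3)$ steps, Aleliunas et al. (1979).

## 1 GENETIC ALGORITHMS WITH A BOUNDED POPULATION

Let $S$ be a set of $n\ge2$ individuals. A *landscape* consists of a function $f:S\to\mathbb R$, to be minimized, and a nonempty neighbourhood $N(y)\subseteq S$ for each $y\in S$. We write $\operatorname{dist}(u,v)$ for the least number of steps to a neighbour that lead from $u$ to $v$. The *diameter* is the largest distance, and the landscape is *connective* if the diameter is finite. Throughout, $1\le d\le n$.

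An *algorithm of size* $\mu$ has a *state* consisting of a list of at most $\mu$ individuals, the population, and a memory with at most $n^\mu$ possible values. It starts with a fixed memory value and with copies of a given individual $\sigma$. Generation $t=0,1,\dots$ is as follows.

```
inspect N(y) for the members y of the population x_t
inspect f on the members and on all their neighbours
from these data, the state, t and a drawing Z_t, compute the next state,
    in which every member belongs to x_t or is a neighbour of a member of x_t
```

The rule in the last step is an arbitrary function, defined for all possible data. It may depend on $n,d,\mu$. The drawings may have any joint distribution that does not depend on the landscape. Thus any number of parents and children, any selection mechanism and any schedule are allowed. An algorithm is *conservative* if the least value of $f$ in the population can never increase.

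An algorithm is *blind* if its generations have the following form.

```
choose a list of positions in the population, the parents
give each parent one child, independently and uniformly from its neighbourhood
extend the population by the children
select a list of positions in the extended population and update the memory
```

Positions may be repeated. The decisions may depend only on $t$, the memory, random drawings independent of the mutations, the values of $f$ at the entries, and which entries are equal.

**Example 1**

SA with uniform proposals and any cooling schedule is a blind algorithm of size 1. The extended SA of Eiben, Aarts & Van Hee (1991), which also stores the best individual seen, is blind and conservative, of size 2. A $(\mu+\lambda)$ algorithm with uniform mutation, selection by fitness and removal of duplicates is blind, of size $\mu$. A crossover whose children are neighbours of their parents, as the AGA requires, is covered by the general definition. □

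The *convergence time* is the first $t$ for which $x_t$ contains a minimum of $f$. Take its expectation and maximize over all $\sigma$ and all landscapes of diameter at most $d$. We denote the infimum of this maximum over all algorithms of size $\mu$ by $T(n,d,\mu)$, and the infimum over the blind ones by $T_b(n,d,\mu)$. Finally, let

$$E(\mu,d)=\min_{m\in\{1,\dots,\mu\}} m\,d^{1/m}.$$

For $d\ge2$ this is of order $\mu d^{1/\mu}$ if $\mu\le\log_2d$, and of order $\log d$ otherwise.

## 2 CONSTRUCTION OF THE ALGORITHMS

The first algorithm is the recursive search of Savitch (1970) and Gopalan, Lipton & Mehta (2003), adapted to our model.

**Theorem 1**

$T(n,d,\mu)\le n^{5E(\mu,d)}$.

**Proof**

Let $m$ attain $E(\mu,d)$, let $r=\lceil d^{1/m}\rceil$, and write the population as $[a_1,\dots,a_m]$. We define procedures $\mathrm{Go}_j(v)$ that change only $a_j,\dots,a_m$ and end with $a_j=v$ whenever initially $\operatorname{dist}(a_j,v)\le r^{m-j}$.

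$\mathrm{Go}_m(v)$ replaces $a_m$ by $v$ if $v\in N(a_m)$. For $j<m$, $\mathrm{Go}_j(v)$ runs through all lists $(v_1,\dots,v_r)$ with $v_r=v$. For each list it copies $a_j$ to $a_{j+1}$, calls $\mathrm{Go}_{j+1}(v_1),\dots,\mathrm{Go}_{j+1}(v_r)$, and copies $a_{j+1}$ to $a_j$ if $a_{j+1}=v$. A suitable list along a shortest path succeeds. Each level multiplies the duration by at most $(r+2)n^{r-1}\le n^{r+1}$.

A round draws $v_1,\dots,v_r$ uniformly and calls $\mathrm{Go}_1(v_1),\dots,\mathrm{Go}_1(v_r)$. The sequence of instructions does not depend on the landscape, so the drawings can supply it. A round lasts at most $n^{(r+1)m}$ generations and, from any population, finds an optimum with probability at least $n^{-r}$. The claim follows from $2r+1\le5d^{1/m}$. □

This algorithm uses a schedule and the names of the individuals. Both can be dispensed with by almost doubling the population.

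**Example 2** The exchange algorithm

The population is $[a_1,y_1,a_2,y_2,\dots,y_{m-1},a_m]$. There are $2m-1$ operations, where $1\le j<m$.

- Operation $2j-1$ copies $y_j$ to $a_j$ and to all later positions.
- Operation $2j$ replaces $y_j$ by $a_{j+1}$ if $y_j=a_j$, and by $a_j$ if $y_j=a_{j+1}$. Then it copies $a_j$ to all positions after $y_j$.
- Operation $2m-1$ replaces $a_m$ by a uniformly random neighbour.

Let $r=\lceil d^{1/m}\rceil$ and $\eta=\frac14(4n)^{-r}$. Each generation independently draws one operation. The probability $q_k$ that its number is at most $k$ is given by

$$q_{2m-1}=1,\qquad q_{2j}=q_{2j+1}/2,\qquad q_{2j-1}=\eta\, q_{2j}.$$

This algorithm is blind and homogeneous, and it uses no memory. □

The idea is that $y_j$ is discarded when it meets a duplicate. An individual that is rarely produced is therefore kept for a correspondingly long time.

**Theorem 2**

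On any landscape of diameter at most $d$, and from any population, the exchange algorithm has expected convergence time at most $(8(4n)^r)^m\le n^{12md^{1/m}}$.

**Proof**

Suppose $a_j$ and all later positions hold $u$. Condition on the first operation with number at most $2j-1$ being operation $2j-1$, and let $Q_j(u,\cdot)$ be the law of $a_j$ after it. The conditioning does not affect the operations drawn before it. We show by downward induction that

$$Q_j(u,v)\ge\frac1{2n}\qquad\text{if }1\le \operatorname{dist}(u,v)\le r^{m-j}.\tag{1}$$

This is clear for $j=m$. For $j<m$, let $\nu$ be the law of $a_{j+1}$ just before the first operation with number at most $2j$. By then $a_{j+1}$ has made $k$ steps of $Q_{j+1}$ with probability $2^{-k-1}$. Hence $\nu(v)\ge\frac12(4n)^{-r}=2\eta$ for every $v$ as in (1).

Before the first operation with number at most $2j-1$, operation $2j$ occurs $k$ times with probability $\eta(1-\eta)^k$. Each occurrence applies to $y_j$ the transposition of $u$ and an independent sample from $\nu$. So for $v\ne u$ the law $\pi=Q_j(u,\cdot)$ satisfies

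$$\pi(v)=(1-\eta)\big[\pi(u)\nu(v)+\pi(v)(1-\nu(v))\big],$$

that is,

$$\pi(v)=\pi(u)\,\frac{(1-\eta)\nu(v)}{\eta+(1-\eta)\nu(v)}.$$

Thus $\pi(u)$ is the largest value of $\pi$, and so is at least $1/n$. The fraction is at least $1/2$ when $\nu(v)\ge2\eta$. This proves (1).

After its first occurrence, operation 1 moves $a_1$ according to $Q_1$. Within any $r$ such moves an optimum is met with probability at least $(2n)^{-r}$. Since $q_1=(\eta/2)^{m-1}$, Wald's identity bounds the expected time by

$$(1+r(2n)^r)\,(8(4n)^r)^{m-1}\le(8(4n)^r)^m.\qquad\square$$

Either algorithm becomes conservative if one position is added for the best individual seen.

## 3 CONVERGENCE TIME OF ARBITRARY ALGORITHMS

We show that a successful evolution must pass through a state from which it makes many improbable guesses. The union bound over states goes back to Borodin & Cook (1982), and the use of shared false branches is suggested by Edmonds, Poon & Achlioptas (1999). The main new step is Lemma 2, which finds guesses on $\mu$ different scales that all follow one and the same state.

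Fix integers $K\ge1$ and $s\ge\mu$, and an even integer $M\ge4$. Put $D=M^2$ and $J_i=2^{K-i}sM^3$. We set aside disjoint sets $\mathcal B_0,\dots,\mathcal B_K\subseteq S$ and two further individuals $\sigma,\omega$. The elements of $\mathcal B_i$ are the *blocks of rank* $i$. The set $\mathcal B_K$ has $8s$ elements. For $i<K$ the set $\mathcal B_i$ consists of

- one *guard* $g(P)$ for each $P\in\mathcal B_{i+1}$, and
- $|\mathcal B_{i+1}|+(D-1)J_i$ *branches*.

By induction $|\mathcal B_i|\le2^{K-i}(8s+(K-i)sM^5)$, so there is room in $S$ if

$$2^{K+2}KsM^5\le n.\tag{2}$$

The *entrance* of a block is defined by $\mathrm{in}(B)=B$ in rank 0 and $\mathrm{in}(P)=\mathrm{in}(g(P))$ in higher ranks.

The following random choices are made independently for each rank $i<K$. A uniformly random assignment of roles divides the branches into one *true branch* $b(P)$ for each $P\in\mathcal B_{i+1}$ and $J_i$ numbered *bundles* of $D-1$ false branches. Each $P$ receives an independent uniform bundle number $j(P)$. The set $L(P)$ consists of $b(P)$ and bundle $j(P)$.

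The *reference landscape* has

$$N(g(P))=\{\mathrm{in}(B):B\in L(P)\},\qquad N(b(P))=\{P\},$$

$$N(\sigma)=\{\mathrm{in}(B):B\in\mathcal B_K\},\qquad N(\omega)=S,$$

and $N(y)=\{\sigma\}$ for all other $y$. We take $f(\omega)=0$, $f(\sigma)=1$ and $f=2$ elsewhere. The *test landscape* differs only in that one uniformly chosen $B^*\in\mathcal B_K$ has $N(B^*)=\{\omega\}$. The evolutions on the two landscapes agree until $B^*$ becomes a member.

Let $V(B)=\{B\}$ in rank 0, and let $V(P)=V(g(P))\cup V(b(P))\cup\{P\}$. If $B$ has rank $i$, then $V(B)$ induces a directed path of $2^{i+1}-1$ individuals from $\mathrm{in}(B)$ to $B$. We give this path rank $i$ too. Any two such paths are nested or disjoint. Following them to $\sigma$, and then going through $V(B^*)$ and $\omega$, shows that the test landscape has diameter at most $2^{K+2}$.

In the three lemmas below the drawings are fixed and the algorithm runs on the reference landscape. Consider the evolution from a given state in generation $t$. A block is *visited* when it is a member. We order the visited blocks by their first visit from generation $t$ on, breaking ties in a fixed way.

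A block $P$ is *discovered* when both $g(P)$ and $b(P)$ have been visited, and $g(P)$ came first.

Rank $i<K$ has *luck* $a$, where $a$ is an integer with $0\le a\le2^{K-i}s$, if at least $a$ blocks are discovered within the first $aM$ visited blocks of rank $i$.

The state is *$h$-lucky at* $t$ if there are $a_0,\dots,a_{K-1}$ with sum at least $h$ such that each rank $i$ has luck $a_i$.

**Lemma 1**

If $M$ exceeds an absolute constant, a given state is $h$-lucky at a given $t$ with probability at most $2^KM^{-h/5}$.

**Proof**

At the first visit of a block we expose its neighbourhood, and for a guard $g(P)$ also $j(P)$. The exposed data determine which block is visited next.

Call $P$ *open* if $g(P)$ has been visited, $b(P)$ has not, no other visited guard has the same bundle, and fewer than $D/2$ elements of $L(P)$ have been visited. Call a first visit a *hit* if it is

a) to a guard with the same bundle as a guard visited earlier, or

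b) to $b(P)$ for an open $P$.

Consider one of the first $2^{K-i}sM$ visited blocks of rank $i$, conditionally on the data exposed before. If it is a guard, its bundle number is still uniform, so it is a hit with probability at most $2^{K-i}sM/J_i=1/D$. If it is a branch, it lies in $L(P)$ for at most one open $P$. Interchanging the roles of two unvisited elements of this $L(P)$ leaves the exposed data unchanged. Hence $b(P)$ is uniform among more than $D/2$ elements. In either case the probability of a hit is at most $2/D$.

Suppose rank $i$ has luck $a$, and let $H$ be the number of hits among its first $aM$ visited blocks. The blocks $P$ discovered there are of three kinds.

- The guard shares its bundle with another of these guards. The number of such $P$ is at most twice the number of hits of type (a).
- It does not, but at least $D/2$ elements of $L(P)$ are among these blocks. Such sets $L(P)$ are disjoint, so there are at most $2aM/D\le a/2$ of them.
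- Otherwise $P$ was open when $b(P)$ was first visited, which gives a hit of type (b).

Hence $a\le2H+a/2$, that is, $H\ge a/4$. A union bound over the places of the hits shows that given values $a_0,\dots,a_{K-1}$ occur with probability at most

$$\prod_i\binom{a_iM}{\lceil a_i/4\rceil}\Big(\frac2D\Big)^{\lceil a_i/4\rceil}\le\prod_i\Big(\frac{8e}M\Big)^{a_i/4}\le\prod_i\Big(\frac{M^{-1/5}}2\Big)^{a_i}$$

for large $M$. Summing over all values with $\sum a_i\ge h$ proves the lemma. □

The next two lemmas are deterministic. They concern an evolution that starts from $\sigma$ and never has more than $\mu$ members other than $\sigma$. Such an evolution does not reach $\omega$.

A *lineage* is a sequence of members of consecutive populations, each equal to its predecessor or a neighbour of it. A *crossing* of $B$ is a lineage inside $V(B)$ from $\mathrm{in}(B)$ to $B$. A lineage can enter $V(B)$ only at $\mathrm{in}(B)$, and it can enter $V(b(P))$ only from $g(P)$. Tracing lineages backwards gives two facts, where visits are counted from generation $t$.

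(F1) If $V(B)$ misses $x_t$ and $B$ is visited by generation $t'$, then $B$ has a crossing within $[t,t']$.

(F2) If $V(b(P))$ misses $x_t$ and $b(P)$ is visited by generation $t'$, then $P$ is discovered by generation $t'$.

**Lemma 2**

Let $\gamma\ge4$ be an integer, let $K\ge\mu(\gamma+1)$ and $M\ge7\mu$. If a block of rank $K$ is visited before generation $T$, then the state of some generation $t<T$ is $\mu2^{\gamma-3}$-lucky at $t$.

**Proof**

We maintain a stack of crossings with nested time intervals. Initially it holds one crossing of a block of rank $K$, ending before $T$. Let the top element $C$ be a crossing of a block $B$ of rank $k$. As long as $k\ge\gamma$ we do one of the following.

*Push.* If within the interval of $C$ there is a crossing of a block $B'$ of rank $k-\gamma$, during which no lineage of the stack is in $V(B')$, we put this crossing on the stack.

*Record.* Otherwise we record the present stack, and replace $C$ by its initial part that crosses $g(B)$.

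During the top interval the lineages of the stack are at distinct members other than $\sigma$. So there are at most $\mu-1$ pushes. A push lowers $k$ by $\gamma$ and a record lowers it by 1. The number of records is therefore at least

$$K-(\gamma-1)-(\mu-1)\gamma>\mu.$$

We keep the first $\mu$ records. Let $t$ be the first generation of the final top crossing. It lies in the interval of every crossing that was ever on top.

*The discoveries of a record count as luck.* Fix a record with top element $C$ as above. Let $i=k-\gamma$, and let $t'$ be the last generation of $C$. In $[t,t']$ let $q$ blocks of rank $i$ be visited, and let $a$ blocks of rank $i+1$ be discovered.

For at most $\mu$ of these $q$ blocks $A$ does $V(A)$ meet $x_t$. Every other one has a crossing within $[t,t']$, by (F1). Since no push was possible, some lineage of the stack is in $V(A)$ at some time in $[t,t']$. That lineage crosses a block of rank at least $k$. So $A$ is $g(P)$ or $b(P)$, where $V(P)$ is a part of its path.

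For at most $2\mu$ such $P$ does $V(P)$ meet $x_t$ or $x_{t'}$. The remaining paths $V(P)$ are traversed completely within $[t,t']$, so these $P$ are discovered, by (F2). Hence

$$q\le\mu+2(2\mu+a),$$

which is at most $aM$ if $a\ge1$. Applying the same alternative to $A=b(P)$ for the discovered $P$ gives $a\le\mu+\mu2^{K-i-1}\le2^{K-i}s$. Thus rank $i$ has luck $a$. Different records have different $i$, so it remains to bound the sum of their values $a$.

*There are many discoveries.* For the same record put $U=V(b(B))$. Since $t$ lies in the part of $C$ that crosses $g(B)$, the lineage $C$ traverses $U$ after $t$. The path $U$ contains $2^{\gamma-2}$ paths $V(P)$ of rank $i+1$. Call the corresponding paths $V(b(P))$ the *targets* of the record, and call a target *occupied* if it meets $x_t$. By (F2), every unoccupied target contributes a discovery.

We claim that all records together have at most $2\mu$ occupied targets. Those that are minimal under inclusion are disjoint, so there are at most $\mu$ of them.

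Let $Z\subseteq U$ be an occupied target of rank $i$ that is not minimal. Let $Z'$ be a maximal occupied target properly inside $Z$. It has smaller rank, so it belongs to a later record, with path $U'$. If there were no push between the two records, $U'$ would lie in $V(g(B))$ and miss $U$. So there was a push, and $U'$ has rank less than $i$. As $U'$ meets $Z$, it lies inside $Z$. By the maximality of $Z'$, the target $Z$ is the smallest occupied target containing $U'$. Thus $Z$ is determined by one of the $\mu$ records, and the claim follows.

The sum of the values $a$ is therefore at least $\mu2^{\gamma-2}-2\mu\ge\mu2^{\gamma-3}$. □

Large populations are treated by cutting time into windows, in the manner of Edmonds, Poon & Achlioptas (1999).

**Lemma 3**

Let $T=(M/2)^K$. If for no $t<T$ the state of generation $t$ is $s$-lucky at $t$, then fewer than $2s$ blocks of rank $K$ are visited before $T$.

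**Proof**

We show that any $(M/2)^i$ consecutive generations before $T$ visit fewer than $2s$ blocks of rank $i$. For $i=0$ this follows from $\mu\le s$.

Suppose it holds for $i<K$, and take a window of length $(M/2)^{i+1}$ starting at $t$. It visits at most $sM$ blocks of rank $i$, so it discovers fewer than $s$ blocks of rank $i+1$. By (F1) and (F2), a visited $P$ of rank $i+1$ is discovered unless $V(P)$ meets $x_t$. So fewer than $s+\mu\le 2s$ such blocks are visited. □

**Theorem 3**

For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d\ge8$ and $\mu d\le n^{1-\varepsilon}$. Take any algorithm of size $\mu$, or any conservative algorithm of size $\mu+1$. Then for some landscape of diameter at most $d$ and some $\sigma$, its convergence time is at least $n^{cE(\mu,d)}$ with probability at least $1/2$.

**Proof**

Put $K=\lfloor\log_2d\rfloor-2$, $\Lambda=\lceil490/\varepsilon\rceil$ and $s=\Lambda(\mu+K)$. Let $M$ be the largest even integer not exceeding $n^{\varepsilon/6}$. For large $n$ we have $M\ge n^{\varepsilon/7}$. Also (2) holds, since its left side is at most $\Lambda K(K+1)\mu d\,n^{5\varepsilon/6}$.

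On the reference landscape a conservative algorithm never loses $\sigma$. So for both kinds of algorithm there are at most $\mu$ members other than $\sigma$. There are at most $n^{5\mu}$ states.

Fix the drawings. If $h\ge\Lambda\mu$ and $T\le M^{h/10}$, then by Lemma 1 the probability that some state is $h$-lucky at some $t<T$ is at most

$$T\,n^{5\mu}\,2^KM^{-h/5}\le n^{6\mu}M^{-h/10}\le1/n.\tag{3}$$

Let $\gamma=\lfloor K/\mu\rfloor-1$.

Suppose first that $2^{\gamma-3}\ge\Lambda$. Then $\mu\le K$, so $M\ge7\mu$ for large $n$. Take $h=\mu2^{\gamma-3}$, which is at least $\mu d^{1/\mu}/256$, and $T=\lfloor M^{h/10}\rfloor$. By (3) and Lemma 2, a block of rank $K$ is visited before $T$ with probability at most $1/n$.

Otherwise $K/\mu<\rho$, where $\rho=5+\log_2\Lambda$. The choice $m=\lceil K/\rho\rceil\le\mu$ shows that $E(\mu,d)\le2^{\rho+3}K$. Take $h=s$ and $T=(M/2)^K$. The block $B^*$ is independent of the reference evolution. By (3) and Lemma 3, it is visited before $T$ with probability at most $1/n+1/4$.

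In both cases $T\ge n^{cE(\mu,d)}$ with $c$ depending only on $\varepsilon$. On the test landscape $\omega$ cannot be reached before $B^*$. Averaging over the drawings and then fixing a suitable test landscape completes the proof. □

## 4 CONVERGENCE TIME OF BLIND ALGORITHMS

The exchange algorithm spends two individuals on each level after the first. We now show that no blind algorithm can do better. The landscape is nested, as in Cook & Rackoff (1980), but each level of nesting ties down two individuals.

Fix integers $R,D\ge2$. The *ladder* $G_0$ is one individual, which is both its entrance and its exit. For $j\ge1$ the ladder $G_j$ is built as follows.

- It has *nodes* $(p,c)$ with $0\le p\le2R+1$ and $c\in\{0,1\}$. Its entrance is $(0,1)$ and its exit is $(2R+1,1)$.
- For $p\le2R$ and $1\le k\le D$ it has a *link* $(p,c,k)$, which is a copy of $G_{j-1}$. The neighbours of $(p,c)$ are the entrances of its $D$ links.
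- It has a *key* $w\in\{1,\dots,D\}^{2R+1}$. The only neighbour of the exit of link $(p,c,k)$ is $(p+1,1)$ if $c=1$ and $k=w_{p+1}$, and is $(p+1,0)$ otherwise.
- The only neighbour of $(2R+1,0)$ is $\sigma$.

Nodes and links are called *places*. The node $(p,c)$, its links, and the individuals in these links have *level* $p$. All keys consist of ones unless stated otherwise.

The test landscape contains one ladder $G_m$. The only neighbour of $\sigma$ is its entrance, and the only neighbour of its exit is $\omega$. As before, $N(\omega)=S$, unused individuals have neighbourhood $\{\sigma\}$, and $f$ is 0 at $\omega$, 1 at $\sigma$ and 2 elsewhere. In the reference landscape the exit leads to $\sigma$ instead.

By induction $G_m$ has at most $(14RD)^m$ individuals, and a path in it has at most $(7R)^m$ individuals. So the test landscape has diameter at most $4(7R)^m$.

In a blind algorithm every entry of a population comes from a definite entry of the preceding one. In this section lineages follow that relation, and entries are counted with multiplicity. A *crossing* of a copy $\Gamma$ of $G_j$ is a lineage inside $\Gamma$ from its entrance to its exit. It is *cheap* if throughout its interval at most $2j$ entries of the population lie in $\Gamma$.

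**Lemma 4**

Run a blind algorithm of size at most $\mu+1$ on the reference landscape, and let $\Gamma$ be a copy of $G_j$ with $j\ge1$. Let $\mathcal E$ be the event that before generation $T$ there is a cheap crossing of $\Gamma$, but no cheap crossing of a link of $\Gamma$. Then

$$\mathbb P[\mathcal E]\le2T^2n^{5\mu}\Big(\frac{\mu+1}D\Big)^{R-1}.$$

**Proof**

Changing the key $w$ of $\Gamma$ gives an isomorphic landscape. The algorithm is blind, so $\mathbb P[\mathcal E]$ does not depend on $w$, and we may take $w$ uniformly at random. We realize each mutation by a uniform number in $\{1,\dots,D\}$, which selects a link and is ignored if there is only one neighbour. Fix these numbers and all other drawings. We count the keys for which $\mathcal E$ occurs by giving each a short description.

*Gatherings.* Take such a key and a cheap crossing of $\Gamma$. Call a generation in its interval a *gathering* if some link of $\Gamma$ holds at least $2j-1$ entries. At a gathering, at most one entry lies in $\Gamma$ outside that link. Every crossing of a link within the interval contains a gathering in that link, because it is not cheap.

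The *stretch* $(a,b]$ consists of the links of levels $a,\dots,b-1$ and the nodes of levels $a+1,\dots,b$. Take a gathering in the first link of the cheap crossing, while that link is being crossed. At that time one of the stretches $(1,R+1]$ and $(R+1,2R+1]$ is empty. Call it $(a,b]$.

Let $t'$ be the first later generation in which $(b,1)$ is a member. It lies in the interval of the cheap crossing. The lineage $\lambda$ of this member has passed through the links $(p-1,1,w_p)$, $a<p\le b$, since the stretch was empty. Let $t$ be a gathering in the first of these links, during its crossing by $\lambda$.

*The description.* Fix $p$ with $a+2\le p\le b$. Call an entry *deep* if it lies in the stretch and has level at least $p$. In generation $t$ at most one entry of the population is deep.

From generation $t$ on we give each deep entry, member or child, a *route*. The deep entry of generation $t$, if there is one, has route $*$. An entry that becomes deep gets as its route the link of level $p-1$ that it has just left. Routes are inherited, and the number $k$ is appended when a deep entry passes from a link $(\cdot,\cdot,k)$ to the next node. For any key, deep entries with the same route lie at the same node or in links of that node.

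A *clash* is a pair of deep entries of the extended population with the same level and different routes. Let $\tau_p$ be the first generation in $[t,t')$ with a clash, or $t'$ if there is none. Let $i_p$ be the position of $\lambda$ in the population of generation $\tau_p$. The description of $w$ consists of

- $a$, $t$, $t'$ and the state of generation $t$,
- the coordinates $w_p$ with $p\notin[a+2,b]$, and
- the $R-1$ positions $i_p$.

There are at most $2T^2n^{5\mu}D^{R+2}(\mu+1)^{R-1}$ descriptions and there are $D^{2R+1}$ keys. It suffices to show that the description determines the key.

*By generation $\tau_p$ the lineage $\lambda$ has entered its link of level $p-1$.* This is clear if $\tau_p=t'$. Otherwise let $\tau$ be the last gathering in $[t,\tau_p]$. No link is crossed completely within $(\tau,\tau_p]$. So each clashing entry descends from an entry of generation $\tau$ that is deep or lies in a link of level $p-1$. Moreover, its route is determined by its own level and by the place and route (if any) of this ancestor.

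Deep entries of the population of generation $\tau$ that share a place have the same route. For $\tau=t$ this is trivial, and for $\tau>t$ they would otherwise have clashed in generation $\tau-1$. Hence the two clashing entries descend from different places. At a gathering only two places of $\Gamma$ can be occupied, so $\lambda$ is in one of these two. The assertion follows.

*The description determines the key.* Suppose $w\ne w'$ have the same description. Let $p$ be the first coordinate in which they differ, so that $a+2\le p\le b$. Say that two entries, one from each evolution, *correspond* if either

- they are the same individual and are not deep, or
- both are deep, with the same route and level, and both are nodes or both have the same link number $k$ and the same location within their link.

In generation $t$ the states are equal. Suppose that in some generation before $t'$ the memories are equal, the populations correspond entry by entry, and there has been no earlier clash. Without a clash, two deep entries are equal exactly when they agree in level, link number and location within the link, or are nodes of the same level. So the algorithm sees the same equalities and values of $f$ in both evolutions, and chooses the same parents.

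The children then correspond. Indeed, the keys can matter only when a link of one of the levels $p-1,\dots,b-1$ is left, and then both children are deep nodes with the same route. A parent that is a node of level $b$ equals $(b,0)$ in both evolutions, by the definition of $t'$. Hence a clash occurs in both evolutions or in neither. If in neither, the same selection and memory update are made.

Thus $\tau_p$ is the same for $w$ and $w'$, and up to that generation the entries correspond and have the same pedigrees. The lineage ending in position $i_p$ is $\lambda$ in both evolutions. It has entered a link of level $p-1$, where entries are not deep. So $(p-1,1,w_p)=(p-1,1,w'_p)$, a contradiction. □

**Theorem 4**

For every $\mu\ge1$ and $\varepsilon\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Let $d_0\le d\le n^{1-\varepsilon}$ and $m=\lceil\mu/2\rceil$. Take any blind algorithm of size $\mu$, or any conservative blind algorithm of size $\mu+1$. Then for some landscape of diameter at most $d$ and some $\sigma$, its convergence time is at least $n^{cd^{1/m}}$ with probability at least $1/2$.

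**Proof**

Take $R=\lfloor(d/4)^{1/m}/7\rfloor$ and $D=\lfloor n^{\varepsilon/m}/2\rfloor$. Then $G_m$ has at most $n/4$ individuals and the diameter is at most $d$. If $d_0$, and hence $n$, is large, then

$$(\mu+1)/D\le n^{-\varepsilon/(2m)}\qquad\text{and}\qquad R-1\ge28\mu m/\varepsilon.$$

Put $T=\lfloor n^{\varepsilon(R-1)/(8m)}\rfloor$. If $\omega$ is found before $T$, then the reference evolution crosses $G_m$ before $T$. This crossing is cheap, since at most $\mu\le2m$ entries differ from $\sigma$. No crossing of $G_0$ is cheap.

Take the least $j$ for which a copy of $G_j$ has a cheap crossing before $T$. The event of Lemma 4 occurs for this copy. There are at most $n$ copies with $j\ge1$, so the probability is at most

$$2T^2n^{6\mu-\varepsilon(R-1)/(2m)}\le2n^{-\mu}\le\tfrac12.\qquad\square$$

We can now answer the question of the introduction.

**Theorem 5**

Fix $\varepsilon\in(0,1)$.

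a) If $n$ is large, $d\ge8$ and $\mu d\le n^{1-\varepsilon}$, then
$$T(n,d,\mu)=n^{\Theta(E(\mu,d))},$$
with constants depending only on $\varepsilon$.

b) If $\mu$ is fixed, $d$ is large and $d\le n^{1-\varepsilon}$, then
$$T_b(n,d,\mu)=n^{\Theta(d^{1/\lceil\mu/2\rceil})},$$
with constants depending on $\mu$ and $\varepsilon$. The exchange algorithm attains this bound.

c) The same two formulas give the optimal time of conservative algorithms of size $\mu+1$, arbitrary and blind respectively.

d) For fixed $\mu$ and $n\to\infty$, the optimal times over all connective landscapes are
$$T(n,n,\mu)=\exp\big(n^{1/\mu+o(1)}\big),\qquad T_b(n,n,\mu)=\exp\big(n^{1/\lceil\mu/2\rceil+o(1)}\big).$$

**Proof**

Part (a) follows from Theorems 1 and 3. Part (b) follows from Theorems 2 and 4, since $2\lceil\mu/2\rceil-1\le\mu$. For (c), the lower bounds are contained in Theorems 3 and 4, and the upper bounds follow by adding a position for the best individual seen. For (d), use the upper bounds with $d=n$ and the lower bounds with $d=\lfloor n^{1-\varepsilon}/\mu\rfloor$, for arbitrarily small $\varepsilon$. □

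## SUMMARY

We asked how quickly connectivity of the neighbourhood structure can be turned into convergence by a local black-box algorithm with a bounded population. In the ranges of Theorem 5 the answer is determined up to a constant factor in the exponent.

SA and extended SA need $n^{\Omega(d)}$ generations in the worst case, whatever the cooling schedule. Two individuals reduce this to $n^{\Theta(\sqrt d)}$ if the representation may be used, whereas a blind algorithm needs three. The gains continue until the population is of order $\log d$, where the time settles at $n^{\Theta(\log d)}$. Among blind algorithms of a fixed size, mutation, copying and a test for duplicates, applied with constant probabilities, are already optimal.

The hard landscapes have non-symmetric neighbourhoods, some of polynomial size, and an almost constant objective function. We have not determined the optimal time for neighbourhoods of bounded size, nor the exact dependence of the blind law on a growing $\mu$.

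## LITERATURE

Aleliunas, R., Karp, R.M., Lipton, R.J., Lovász, L. and Rackoff, C. (1979), Random Walks, Universal Traversal Sequences, and the Complexity of Maze Problems, Proc. 20th FOCS, 218–223.

Berman, P. and Simon, J. (1983), Lower Bounds on Graph Threading by Probabilistic Machines, Proc. 24th FOCS, 304–311.

Borodin, A. and Cook, S.A. (1982), A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation, SIAM J. Computing 11, 287–297.

Cerf, R. (1998), Asymptotic Convergence of Genetic Algorithms, Advances in Applied Probability 30, 521–550.

Cook, S.A. and Rackoff, C.W. (1980), Space Lower Bounds for Maze Threadability on Restricted Machines, SIAM J. Computing 9, 636–652.

Droste, S., Jansen, T. and Wegener, I. (2006), Upper and Lower Bounds for Randomized Search Heuristics in Black-Box Optimization, Theory of Computing Systems 39, 525–544.

Edmonds, J., Poon, C.K. and Achlioptas, D. (1999), Tight Lower Bounds for st-Connectivity on the NNJAG Model, SIAM J. Computing 28, 2257–2284.

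Eiben, A.E., Aarts, E.H.L. and Van Hee, K.M. (1991), Global Convergence of Genetic Algorithms: a Markov Chain Analysis, in Parallel Problem Solving from Nature, LNCS 496, Springer.

Gopalan, P., Lipton, R.J. and Mehta, A. (2003), Randomized Time-Space Tradeoffs for Directed Graph Connectivity, Proc. FSTTCS, LNCS 2914, Springer.

Poon, C.K. (1993), Space Bounds for Graph Connectivity Problems on Node-Named JAGs and Node-Ordered JAGs, Proc. 34th FOCS, 218–227.

Rossman, B. (2024), Formula Size-Depth Tradeoffs for Iterated Sub-Permutation Matrix Multiplication, arXiv:2406.16015.

Savitch, W.J. (1970), Relationships between Nondeterministic and Deterministic Tape Complexities, J. Computer and System Sciences 4, 177–192.

Witt, C. (2008), Population Size versus Runtime of a Simple Evolutionary Algorithm, Theoretical Computer Science 403, 104–120.
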